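# Sharp sublinear rates for the multiple-sets split equality problem under Hölder regularity and boundary smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent multiple-sets split equality problem under two bounded Hölder error bounds, with exponent $p$ for the constraint sets and exponent $q$ for the coupling equation. For $pq<1$, Sun, Feng and Shi obtained the rate $O(k^{-pq/(2(1-pq))})$, and known acceleration techniques double this exponent. We show how the best exponent depends on a third quantity, the order $\alpha\in[0,1]$ of smoothness of the boundaries. Put $\theta=1/((1+\alpha)pq)$ if $(1+\alpha)p\le1$, and $\theta=1/((1+\alpha)q)$ otherwise. We give an algorithm that accesses the problem only through projections onto the individual sets and products with the operators and their adjoints. It needs no exponent, constant or operator norm. Suppose that $\alpha=0$, which allows arbitrary closed convex sets, or that $\alpha>0$ and the coupling operator has closed range. Then the iterates converge at the rate $O(k^{-1/(\theta-1)})$ if $\theta>1$, at the rate $O(e^{-\delta\sqrt k})$ if $\theta=1$, and linearly if $\theta<1$. For every $(p,q,\alpha)$ with $\theta>1$, no deterministic method has a better worst-case order in infinite dimension.

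**Keywords:** Convergence rate; Bounded Hölder regularity; Smooth convex sets; Oracle complexity; Multiple-sets split equality problem

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C$ and $Q$, the split equality problem (SEP) of Moudafi [1] asks for $x\in C$ and $y\in Q$ with $Ax=By$. With several closed convex sets on each side, one obtains the multiple-sets split equality problem (MSSEP):

$$\text{find } x\in\bigcap_{i=1}^tC_i\ \text{ and }\ y\in\bigcap_{j=1}^rQ_j\ \text{ such that } Ax=By. \tag{1.1}$$

Write $w=(x,y)\in H=H_1\times H_2$, $G=[A,-B]$ and $S_i=C_i\times Q_i$, where the shorter list of sets is padded with the whole space. To avoid estimating operator norms, Tian, Shi and Chen [2] proposed the iteration

$$w_{k+1}=w_k+\frac{\rho_{1,k}\sum_i\omega_i\|P_{S_i}w_k-w_k\|^2}{\|\sum_i\omega_i(P_{S_i}w_k-w_k)\|^2}\sum_i\omega_i(P_{S_i}w_k-w_k)-\frac{\rho_{2,k}\|Gw_k\|^2}{\|G^*Gw_k\|^2}G^*Gw_k. \tag{1.2}$$

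Here $\omega_i>0$, and $\rho_{1,k},\rho_{2,k}$ stay in a compact subset of $(0,1)$.

Sun, Feng and Shi [3, Theorem 3.1] analysed (1.2) under two Hölder error bounds with exponents $p$ and $q$ (Definition 2.1 below). With $\theta_0=1/(pq)$, they obtained the rate $O(k^{-1/(2(\theta_0-1))})$ for $\theta_0>1$ and a linear rate for $\theta_0=1$. Their argument follows Borwein, Li and Tam [4], and Liu and Lourenço [5] treat more general error bounds. A faster rate is available today. Applied to $\|Gw\|^2$ and the squared distances to the sets, the restarted accelerated Polyak minorant method of Deng, Lan and Lin [6] gives $O(k^{-1/(\theta_0-1)})$, again without parameters.

None of these bounds improves when the sets have smooth boundaries. Smoothness has been exploited in two other settings.

The first setting uses different oracles. Liu and Grimmer [7] obtain $O(k^{-2})$ residuals for $C^{1,1}$ sets from interior points, gauges and normals. The method of [6] can be applied to defining functions with $\alpha$-Hölder gradients, and its residual is then $O(k^{-(1+3\alpha)/2})$. See [8] for related methods with unknown optimal value.

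The second setting uses projections but restricts the geometry. There is superlinear convergence under regularity conditions [9, 10], and linear convergence for certain epigraphs tangent to a hyperplane [11].

This paper determines the sublinear rate attainable with projections as a function of $p$, $q$ and the order $\alpha$ of smoothness (Definition 2.2). Put

$$\bar p=\begin{cases}p,&(1+\alpha)p\le1,\\ 1,&(1+\alpha)p>1,\end{cases}\qquad\theta=\frac1{(1+\alpha)\bar pq}. \tag{1.3}$$

Theorem 3.1 gives the rate $O(k^{-1/(\theta-1)})$ for $\theta>1$, with a single algorithm that knows none of these numbers. For $\alpha=0$ its hypotheses are those of [3], and the rate is the one that follows from [6]. For $\alpha>0$ we also assume that $G$ has closed range, and the rate is strictly better. Some values follow.

| $(p,q,\alpha)$ | Theorem 3.1 of [3] | [6] on squared distances | Theorem 3.1 below |
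|---|---|---|---|
| $(\frac12,\frac12,1)$ | $k^{-1/6}$ | $k^{-1/3}$ | $k^{-1}$ |
| $(1,\frac12,\frac12)$ | $k^{-1/2}$ | $k^{-1}$ | $k^{-3}$ |
| $(\frac23,\frac14,1)$ | $k^{-1/10}$ | $k^{-1/5}$ | $k^{-1}$ |
| $(\frac23,1,1)$ | $k^{-1}$ | $k^{-2}$ | linear |

For $0<\alpha<1$ the rate also beats what [6] gives from gradients of defining functions, even with $Gw=0$ handled exactly. That exponent is smaller than ours by the factor $(1+3\alpha)/(2+2\alpha)$. For $\alpha=1$ the two exponents agree, but we need no defining functions.

Theorem 3.3 gives a matching lower bound for deterministic methods in infinite dimension, for every triple $(p,q,\alpha)$ with $\theta>1$. In particular, both the product of the exponents and the jump in (1.3) are intrinsic. At $\theta=1$ we prove linear convergence only when $\alpha=0$ or $G^*G$ has finite spectrum, and $O(e^{-\delta\sqrt k})$ otherwise.

The main step is to replace each set by a smooth outer approximation, built from one normal vector and accessible through shifted projections. The approximation is too coarse to be used directly. However, its error cancels when we average with the point at which the normal was found.

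Several ingredients are borrowed.

- The inner solver is that of [6].
- The shifted squared distance is an augmented Lagrangian term [12].
- Absorbing a Hölder term into a quadratic one by backtracking is the idea behind universal gradient methods [13].
- Lemma 2.4 is close to Li's theorem [14] that Abadie's condition implies metric regularity for differentiable convex inequalities in $\mathbb R^n$.
- The lower bound uses a resisting oracle [15] and splits a chain into odd and even links, as in [16].

Section 2 contains the definitions, the auxiliary results and the algorithm. Section 3 proves the upper and lower bounds. Section 4 gives an example showing that (1.2) does not attain the new rates.

## 2 Preliminaries

We write $P_D$ for the projection onto a nonempty closed convex set $D$, $d_D$ for the distance to $D$, and $a_+=\max\{a,0\}$. We use the standard facts that $\|P_Dw-z\|^2\le\|w-z\|^2-\|P_Dw-w\|^2$ for $z\in D$, and that the convex function $\frac12d_D^2$ has the nonexpansive gradient $I-P_D$.

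Let $D_1,\dots,D_m$, with $m=t+r$, be the sets $C_i\times H_2$ and $H_1\times Q_j$. Put

$$S=\bigcap_jD_j,\qquad\Gamma=S\cap\ker G,\qquad E(w)=\max\{\|Gw\|,d_{D_1}(w),\dots,d_{D_m}(w)\}.$$

Throughout, the solution set $\Gamma$ is assumed nonempty. Let $\Pi=P_{\ker G}$. If $G$ has closed range, there is $\sigma>0$ with

$$\sigma\|w-\Pi w\|\le\|Gw\|\qquad(w\in H). \tag{2.1}$$

A *call* is one projection onto one $C_i$ or $Q_j$, or one application of $G$ or $G^*$. One iteration of (1.2) takes a fixed number of calls.

**Definition 2.1** Let $p,q\in(0,1]$. The MSSEP is *$(p,q)$-regular* if for every bounded set $K$ there are $\mu,\nu>0$ such that

$$d_S(w)\le\mu\big(\max_jd_{D_j}(w)\big)^p,\qquad d_\Gamma(w)\le\nu\big(\max\{d_S(w),\|Gw\|\}\big)^q\qquad(w\in K).$$

Since $\max_jd_{D_j}\le\max_id_{S_i}\le\sqrt2\max_jd_{D_j}$, this is the uniform-exponent hypothesis of [3, Theorem 3.1].

A *unit normal* to $D$ at $c\in D$ is a unit vector $n$ with $\langle n,z-c\rangle\le0$ for all $z\in D$.

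**Definition 2.2** Let $\alpha\in[0,1]$. A closed convex set $D$ is *$\alpha$-smooth* if for every bounded set $K$ there is $L>0$ such that

$$d_D(c+b)\le\big(\langle n,b\rangle+L\|b\|^{1+\alpha}\big)_+ \tag{2.2}$$

for all $c\in D\cap K$, all unit normals $n$ at $c$, and all vectors $b$.

Every closed convex set is $0$-smooth, with $L=2$. For $\alpha=1$, (2.2) is a form of the interior ball condition of [7]. If the $C_i$ and $Q_j$ are $\alpha$-smooth, then so are the $D_j$. The next lemma covers half-spaces, ellipsoids and the $\ell_{1+\alpha}$-balls of $\mathbb R^n$. A polyhedron can be entered as a list of half-spaces.

**Lemma 2.3** *Let $\alpha\in(0,1]$. Let $g$ be convex and differentiable, with $\nabla g$ $\alpha$-Hölder on bounded sets and $g(z_0)<0$ for some $z_0$. Then $D=\{g\le0\}$ is $\alpha$-smooth.*

*Proof.* We may assume that $K$ is a ball. If $n$ is a unit normal at $c\in D\cap K$, then $g(c)=0$ and $n=\nabla g(c)/\|\nabla g(c)\|$. By convexity, $\|\nabla g(c)\|\ge|g(z_0)|/\|c-z_0\|\ge\kappa$ for some $\kappa>0$ independent of $c$. Let $M$ be a Hölder constant of $\nabla g$ on the $4$-neighbourhood of $K$. Put $L=\max\{2,16M/\kappa\}$, and let $\tau$ be the right side of (2.2).

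If $L\|b\|^\alpha\ge2$, then $\tau\ge\|b\|\ge d_D(c+b)$. Otherwise $\|b\|<1$ and $\tau\le3\|b\|$. The vector $b'=b-\tau n$ then satisfies $\|b'\|\le4\|b\|$ and $\langle n,b'\rangle\le-L\|b\|^{1+\alpha}$. Hence

$$g(c+b')\le\langle\nabla g(c),b'\rangle+M\|b'\|^{1+\alpha}\le(16M-\kappa L)\|b\|^{1+\alpha}\le0,$$

and $d_D(c+b)\le\tau$. □

For smooth sets, a Hölder exponent above $1/(1+\alpha)$ improves itself to $1$.

**Lemma 2.4** *Let $D_1,\dots,D_m$ be $\alpha$-smooth, let $V$ be a closed subspace, and let $\Omega=V\cap S\ne\emptyset$. Let $\gamma\in(0,1]$ satisfy $(1+\alpha)\gamma>1$. Suppose that on each bounded subset of $V$ we have $d_\Omega\le M(\max_jd_{D_j})^\gamma$ for some $M$. Then on each bounded subset of $H$ we have, for some $M'$,*

$$d_\Omega\le M'\max\{d_V,d_{D_1},\dots,d_{D_m}\}.$$

*Proof.* Note that $\alpha>0$. By (2.2), the open set $\{c+b:\langle n,b\rangle+L\|b\|^{1+\alpha}<0\}$ lies in $D_j$ whenever $n$ is a unit normal to $D_j$ at $c$. Thus

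$$\langle n,b\rangle<0\quad\Longrightarrow\quad c+\tau b\in\operatorname{int}D_j\ \text{ for small }\tau>0. \tag{2.3}$$

If $D_j\ne H$, projecting an outside point produces a unit normal. So each $D_j$ has nonempty interior, and therefore has a unit normal at every boundary point.

Let $I=\{i:\Omega\cap\operatorname{int}D_i=\emptyset\}$. By averaging, there are $z_0\in\Omega$ and $\varrho>0$ such that the closed ball of radius $\varrho$ about $z_0$ lies in every $D_j$ with $j\notin I$. For $i\in I$, let $n_i$ be a unit normal to $D_i$ at $z_0$. If some $z\in\Omega$ had $\langle n_i,z-z_0\rangle<0$, then (2.3) would contradict $i\in I$. So $\langle n_i,z-z_0\rangle=0$ on $\Omega$, and $n_i$ is a unit normal to $D_i$ at every point of $\Omega$.

Put $\Omega_0=\{w\in V:\langle n_i,w-z_0\rangle\le0\ (i\in I)\}$. We claim that

$$\Omega=\Omega_0\cap\bigcap_{j\notin I}D_j. \tag{2.4}$$

The inclusion $\subseteq$ is clear. Let $w$ belong to the right side, and put $z=P_\Omega w$ and $w_\tau=z+\tau(w-z)$ for $0<\tau\le1$. Then $w_\tau\in V$, and $w_\tau\in D_j$ for $j\notin I$. For $i\in I$ we have $\langle n_i,w-z\rangle\le0$, so (2.2) at $z$ gives $d_{D_i}(w_\tau)=O(\tau^{1+\alpha})$. Hence

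$$\tau\|w-z\|=d_\Omega(w_\tau)=O(\tau^{(1+\alpha)\gamma})\qquad(\tau\to0).$$

This forces $w=z$ and proves (2.4).

Hoffman's bound [17] says that the distance to a nonempty polyhedron in a Euclidean space is at most a constant times the largest constraint violation. Apply it in the span of the vectors $P_Vn_i$, and use $\langle n_i,w-z_0\rangle\le d_{D_i}(w)$. This gives

$$d_{\Omega_0}\le M_1\max\{d_V,\ d_{D_i}\ (i\in I)\}.$$

Finally, given $w$, put $v=P_{\Omega_0}w$ and $e=\max_{j\notin I}d_{D_j}(v)$, with $e=0$ if there is no such $j$. By convexity, $(\varrho v+ez_0)/(\varrho+e)$ lies in $\Omega_0$ and in each $D_j$ with $j\notin I$. So it lies in $\Omega$. Its distance from $v$ is at most $e\|w-z_0\|/\varrho$. Since $e\le d_{\Omega_0}(w)+\max_jd_{D_j}(w)$, the lemma follows. □

The algorithm uses two known subroutines. To state their properties, define the closed convex set

$$F(y)=\{u\in H:\|u-z\|\le\|y-z\|\ \text{ for all }z\in\Gamma\}.$$

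If $u\in F(y)$, then $F(u)\subseteq F(y)$ and $\|u-y\|\le2d_\Gamma(y)$.

**Subroutine $\mathcal A(y;\{h_j\})$** ([6]). The $h_j$ are finitely many differentiable convex functions that are nonpositive on $\Gamma$. Start with $x_0=v_0=y$. For $i=1,2,\dots$, put $\tau_i=2/(i+1)$ and

$$\begin{aligned}z_i&=(1-\tau_i)v_{i-1}+\tau_ix_{i-1},\\ W_i&=\{x:h_j(z_i)+\langle\nabla h_j(z_i),x-z_i\rangle\le0\ \text{ for all }j\},\\ x_i&=P_{W_i}x_{i-1},\qquad v_i=(1-\tau_i)v_{i-1}+\tau_ix_i.\end{aligned}$$

Return the first $v_i$, $i\ge1$, with $\max_jh_j(v_i)\le1$.

Below, $W_i$ is an intersection of at most $m+1$ half-spaces. Projecting onto it is a quadratic program in at most $m+1$ variables and needs no call.

**Lemma 2.5** ([6]) *If every $\nabla h_j$ is $\Lambda$-Lipschitz, then $\mathcal A$ stops within $1+\sqrt{2\Lambda}\,d_\Gamma(y)$ steps, and its output lies in $F(y)$.*

*Proof.* Since $\Gamma\subseteq W_i$, all $x_i$ and $v_i$ lie in $F(y)$, and $\sum_i\|x_i-x_{i-1}\|^2\le d_\Gamma^2(y)$. The linearization of $h_j$ at $z_i$ is nonpositive at $x_i$ and at most $h_j(v_{i-1})$ at $v_{i-1}$. Also $v_i-z_i=\tau_i(x_i-x_{i-1})$. Hence

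$$h_j(v_i)\le(1-\tau_i)h_j(v_{i-1})+\tfrac12\Lambda\tau_i^2\|x_i-x_{i-1}\|^2.$$

Multiplying by $i(i+1)$ and summing gives $i(i+1)h_j(v_i)\le2\Lambda d_\Gamma^2(y)$. □

**Subroutine $\mathcal K(u,\eta)$** (Craig's method [18]). For $i=0,1,\dots$, let $u^{(i)}$ be the element of least norm in $u+\operatorname{span}\{G^*Gu,\dots,(G^*G)^iu\}$. Return the first $u^{(i)}$ with $\|Gu^{(i)}\|\le\eta$. The conjugate gradient recurrence computes these points with two calls per step.

**Lemma 2.6** *The output $u'$ of $\mathcal K(u,\eta)$ satisfies $\Pi u'=\Pi u$, and $\|u'-z\|\le\|u-z\|$ for $z\in\ker G$. If $G$ has closed range, the number of steps is $O(1+(\log(\|u\|/\eta))_+)$, with a constant depending only on $G$. If $G^*G$ has finite spectrum, the number of steps is at most the number of its nonzero spectral values.*

*Proof.* We have $u^{(i)}-u\perp\ker G$ and $\|u^{(i)}\|\le\|u\|$, which gives the first two claims. Moreover, $\|u^{(i)}-\Pi u\|$ is the minimum of $\|\varphi(G^*G)(u-\Pi u)\|$ over polynomials $\varphi$ of degree at most $i$ with $\varphi(0)=1$. For $G\neq0$, the choice $\varphi(\tau)=(1-\tau/\|G\|^2)^i$ bounds this by $(1-\sigma^2/\|G\|^2)^i\|u\|$. For finite spectrum, choose $\varphi$ vanishing at the nonzero spectral values. □

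We can now state the algorithm. Procedure I is the restarted method of [6] and serves for arbitrary sets. Procedure II exploits smoothness.

**Algorithm 2.7** Choose $y_0\in H$ and put $\lambda=1$. At stage $l=0,1,\dots$, write $y=y_l$ and $\Delta=\Delta_l=E(y_l)$, and stop if $\Delta=0$. Otherwise run the following two procedures, alternating their calls, until one of them returns a point. That point is $y_{l+1}$. The current value of $\lambda$ is kept for the next stage.

*Procedure I.* Return the output of $\mathcal A$, started at $y$, for the functions $4\|G\cdot\|^2/\Delta^2$ and $4d_{D_j}^2/\Delta^2$, $1\le j\le m$.

*Procedure II.* Put $u_1=\dots=u_m=y$ and $J=\{j:y\notin D_j\}$. Repeat the following *trial*.

1. Put $s=\sqrt{\lambda\Delta}$ and $h_0(w)=\|Gw\|^2/s^2$. For $j\in J$, compute $c_j=P_{D_j}u_j$, $n_j=(u_j-c_j)/\|u_j-c_j\|$ and $\tilde n_j=\mathcal K(n_j,\Delta)$, and put
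$$h_j(w)=\frac8\Delta\left(\langle\tilde n_j-n_j,w\rangle+\frac{d_{D_j}^2(w+\lambda n_j)-\lambda^2}{2\lambda}\right).$$

2. Compute
$$w=\mathcal A(y;\{h_j\}_{j\in J\cup\{0\}}),\qquad w'=\mathcal K(w,s\Delta),\qquad\bar y=\frac12w'+\frac1{2m}\sum_{j=1}^mu_j.$$

3. If $E(\bar y)\le\frac34\Delta$, return $\bar y$.

4. If $\|G\bar y\|>\frac34\Delta$, or $d_{D_j}(\bar y)>\frac34\Delta$ for some $j\in J$, the trial *fails*. Replace $\lambda$ by $\lambda/4$ and begin a new trial.

5. Otherwise put $u=\bar y$ and treat each $j\notin J$ in turn as follows. While $d_{D_j}(u)>\Delta$, put $c=P_{D_j}u$ and $n=(u-c)/\|u-c\|$, and move $u$ to the point $u'\in[y,u]$ with $\langle n,u'-c\rangle=\Delta/2$. When all these indices have been treated, choose $j\notin J$ with $u\notin D_j$, put $u_j=u$, and add $j$ to $J$.

The output $w_k$ is the most recent point $y_l$ after $k$ calls. If the algorithm stops, $w_k$ stays constant from then on.

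## 3 Main results

We first bound the error of Algorithm 2.7, and then show that its sublinear rates cannot be improved.

**Theorem 3.1** *Let the MSSEP be $(p,q)$-regular. Assume either that $\alpha=0$, or that $\alpha\in(0,1]$, all $C_i$ and $Q_j$ are $\alpha$-smooth, and $G$ has closed range. Define $\theta$ by (1.3). Then the sequence $\{w_k\}$ of Algorithm 2.7 is Fejér monotone with respect to $\Gamma$ and converges in norm to some $w^*\in\Gamma$. There are $M,\delta>0$ such that, for all $k\ge1$,*

$$\|w_k-w^*\|\le\begin{cases}Mk^{-1/(\theta-1)},&\theta>1,\\ Me^{-\delta\sqrt k},&\theta=1,\\ Me^{-\delta k},&\theta<1.\end{cases}$$

*The bound $Me^{-\delta k}$ also holds for $\theta=1$ if $\alpha=0$ or if $G^*G$ has finite spectrum.*

The spectrum of $G^*G$ is finite, for instance, when $G$ has finite rank or $A=B=I$.

*Proof.* Fix $\bar w\in\Gamma$, and let $K$ be the closed ball with centre $\bar w$ and radius $\|y_0-\bar w\|$. It contains $F(y_0)$, and each $P_{D_j}$ maps it into itself. Let $L$ be a constant for (2.2) on $K$, common to all $D_j$. We write $a\lesssim b$ if $a\le Mb$ with $M$ independent of the stage and the trial. Put $R_l=d_\Gamma(y_l)$ and $\gamma=\bar pq$, so that $\theta=1/((1+\alpha)\gamma)$.

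*Step 1: the error bound.* If $\bar p\ne p$, Lemma 2.4 with $V=H$ shows that the problem is $(1,q)$-regular. Composing the two bounds of Definition 2.1 therefore gives, on every bounded set,

$$d_\Gamma\lesssim E^\gamma. \tag{3.1}$$

If $\theta<1$, then $(1+\alpha)\gamma>1$. In that case Lemma 2.4 with $V=\ker G$, together with (2.1), improves (3.1) to

$$d_\Gamma\lesssim E. \tag{3.2}$$

*Step 2: the algorithm is well defined and converges.* We claim that Procedure II maintains

$$u_j\in F(y),\quad E(u_j)\le\Delta\quad(1\le j\le m);\qquad u_j\notin D_j\quad(j\in J);\qquad y\in D_j\quad(j\notin J). \tag{3.3}$$

This holds initially. Suppose it holds at the start of a trial. For $z\in\Gamma$ we have $\langle\tilde n_j-n_j,z\rangle=0$ and $d_{D_j}(z+\lambda n_j)\le\lambda$, so $h_j(z)\le0$. Lemmas 2.5 and 2.6 then give $w,w',\bar y\in F(y)$.

In item 5, the point $u'$ exists because $\langle n,y-c\rangle\le0$ and $\langle n,u-c\rangle>\Delta$. The point $u$ stays on $[y,\bar y]$. By convexity, $\|Gu\|\le\Delta$ and $d_{D_j}(u)\le\Delta$ for $j\in J$. For $j\notin J$, the convex function $d_{D_j}$ vanishes at $y$, so moves towards $y$ do not increase it. Hence $E(u)\le\Delta$ at the end of item 5.

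It remains to see that some $j\notin J$ has $u\notin D_j$. If no move was made, this follows from $E(\bar y)>\frac34\Delta$. Otherwise the last move leaves $d_{D_j}(u)\ge\langle n,u-c\rangle=\Delta/2$. This proves (3.3).

Procedure I always terminates, by Lemma 2.5. Thus every stage ends, with

$$y_{l+1}\in F(y_l),\qquad\Delta_{l+1}\le\tfrac34\Delta_l.$$

For $l'\ge l$ we get $\|y_{l'}-y_l\|\le2R_l\lesssim\Delta_l^\gamma$. So $y_l$ converges to a point $w^*$ with $E(w^*)=0$, and $\|y_l-w^*\|\lesssim\Delta_l^\gamma$.

For $\Delta_l>0$, let $N_l$ be the number of calls up to the end of stage $l$, and put $T_l=1+\log(\Delta_0/\Delta_l)$. Note that $l+1\lesssim T_l$. If $w_k=y_l$, then $k\le N_l$. Therefore the polynomial bound, the bound $Me^{-\delta\sqrt k}$ and the linear bound follow, respectively, from

$$N_l\lesssim\Delta_l^{-\gamma(\theta-1)},\qquad N_l\lesssim T_l^2,\qquad N_l\lesssim T_l. \tag{3.4}$$

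Because the calls alternate, it suffices to count those made by either one of the procedures.

*Step 3: the cases $\alpha=0$ and $\theta<1$.* By Lemma 2.5, Procedure I makes $\lesssim1+R_l/\Delta_l$ calls in stage $l$. If $\theta<1$, or if $\alpha=0$ and $\theta=1$, then (3.2) holds, and so $N_l\lesssim T_l$. If $\alpha=0$ and $\theta>1$, then (3.1) and the geometric decay of $\Delta_i$ give

$$N_l\lesssim\sum_{i\le l}\Delta_i^{\gamma-1}\lesssim\Delta_l^{\gamma-1}=\Delta_l^{-\gamma(\theta-1)}.$$

From now on let $\alpha>0$, so that (2.1) is available.

*Step 4: a trial does not fail when $s$ is small.* We show that there is $\kappa>0$, independent of the stage, such that no trial fails if

$$s\le\kappa\Delta^{1/(1+\alpha)}. \tag{3.5}$$

Put $\varepsilon=Lm^\alpha s^{1+\alpha}/\Delta$. Since $\Delta\le\Delta_0$, we can choose $\kappa$ so that (3.5) implies

$$s\le\min\Big\{\frac12,\frac\sigma4,\frac{\sigma^2}{16}\Big\},\qquad\varepsilon(1+2\sigma^{-2})\le\frac1{16}. \tag{3.6}$$

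The stopping rules, Lemma 2.6 and (2.1) give

$$\|w-\Pi w\|\le\frac s\sigma,\qquad\|w'-\Pi w\|\le\frac{s\Delta}\sigma,\qquad\|\tilde n_j-\Pi n_j\|\le\frac\Delta\sigma\quad(j\in J).$$

Also $\|G\bar y\|\le\frac12s\Delta+\frac12\Delta\le\frac34\Delta$.

Fix $j\in J$, and put

$$c=P_{D_j}(w+\lambda n_j),\qquad\xi=\|w-c\|/s,\qquad b=\Pi w-c.$$

Expanding $\|w+\lambda n_j-c\|^2$ and using $s^2=\lambda\Delta$, we can write $h_j(w)\le1$ as

$$\langle\tilde n_j,w\rangle-\langle n_j,c\rangle\le\frac\Delta8-\frac{\xi^2\Delta}2.$$

Since $\Pi\tilde n_j=\Pi n_j$, we have $\langle n_j,\Pi w\rangle=\langle\tilde n_j,w\rangle-\langle\tilde n_j-\Pi n_j,w-\Pi w\rangle$. Therefore

$$\langle n_j,b\rangle\le\Delta\Big(\frac18+\frac s{\sigma^2}-\frac{\xi^2}2\Big).$$

Moreover $\|b\|\le s(\xi+\sigma^{-1})$, and $(\xi+\sigma^{-1})^{1+\alpha}\le1+2\xi^2+2\sigma^{-2}$. By (3.6),

$$\langle n_j,b\rangle+Lm^\alpha\|b\|^{1+\alpha}\le\Delta\Big(\frac18+\frac s{\sigma^2}+\varepsilon(1+2\sigma^{-2})+\Big(2\varepsilon-\frac12\Big)\xi^2\Big)\le\frac\Delta4.$$

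Now apply (2.2) at the point $c_j\in K$, with the vector $mb$. It gives $d_{D_j}(c_j+mb)\le m\Delta/4$, and hence $d_{D_j}(u_j+mb)\le\Delta+m\Delta/4$.

The averaging in item 2 lets us transfer the displacement $b$ from $c$ to $u_j$:

$$\bar y=\frac12(w'-\Pi w)+\Big[\frac12c+\frac1{2m}(u_j+mb)+\frac1{2m}\sum_{i\ne j}u_i\Big].$$

The bracket is a convex combination, and $c\in D_j$. Using (3.3) and (3.6), we obtain

$$d_{D_j}(\bar y)\le\frac{s\Delta}{2\sigma}+\frac{\Delta+m\Delta/4}{2m}+\frac{(m-1)\Delta}{2m}=\frac{s\Delta}{2\sigma}+\frac58\Delta\le\frac34\Delta.$$

So the trial does not fail.

*Step 5: the cost of Procedure II.* By Step 4, a failure in stage $i$ requires $\lambda>\kappa^2\Delta_i^{(1-\alpha)/(1+\alpha)}$. The right side is nonincreasing in $i$. Hence, throughout stage $l$,

$$\lambda\gtrsim\Delta_l^{(1-\alpha)/(1+\alpha)},\qquad s\gtrsim\Delta_l^{1/(1+\alpha)}. \tag{3.7}$$

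In particular, stages $0,\dots,l$ contain $\lesssim T_l$ failures. Each stage has at most $m+1$ other trials, counting an interrupted one, because item 5 enlarges $J$. So these stages contain $\lesssim T_l$ trials in total. We estimate their three costs separately.

(a) Each trial runs $\mathcal K$ at most $m+1$ times, with bounded inputs and tolerances $\gtrsim\Delta_l^2$. By Lemma 2.6, the total cost is $\lesssim T_l^2$. It is $\lesssim T_l$ if $G^*G$ has finite spectrum.

(b) The gradients of the $h_j$ have Lipschitz constants $\lesssim s^{-2}$. So a run of $\mathcal A$ in stage $i$ costs $\lesssim1+R_i/s$. Each failure halves $s$. By (3.7), the sum of $R_i/s$ over all trials of stage $i$ is $\lesssim R_i\Delta_i^{-1/(1+\alpha)}$.

(c) Consider a move from $u$ to $u'$ in item 5, and put $d=d_{D_j}(u)>\Delta$. Then $\|u-u'\|\ge d-\Delta/2\ge d/2$, so $\|u'-c\|\le3\|u-u'\|$. By (2.2) at $c\in K$,

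$$d_{D_j}(u')\le\frac\Delta2+9L\|u-u'\|^{1+\alpha}.$$

Thus every move except the last one for each $j$ has length at least $(\Delta/(18L))^{1/(1+\alpha)}$. In stage $i$, the moves of one execution of item 5 have total length at most $\|\bar y-y\|\le2R_i$. There are at most $m$ executions, so their cost is $\lesssim1+R_i\Delta_i^{-1/(1+\alpha)}$.

By (3.1), $R_i\Delta_i^{-1/(1+\alpha)}\lesssim\Delta_i^{-\gamma(\theta-1)}$. Altogether,

$$N_l\lesssim T_l^2+\sum_{i\le l}\Delta_i^{-\gamma(\theta-1)},$$

with $T_l$ in place of $T_l^2$ when $G^*G$ has finite spectrum. For $\theta>1$ the right side is $\lesssim\Delta_l^{-\gamma(\theta-1)}$. For $\theta=1$ the sum equals $l+1\lesssim T_l$. This proves the remaining cases of (3.4). □

For $\alpha=0$, the proof uses the error bounds only on the ball $K$. It therefore also covers the first assertion of [3, Theorem 3.1], where the exponents may depend on the bounded set.

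When $t=r=1$ we have $d_S\le\sqrt2\max\{d_{D_1},d_{D_2}\}$, so $p=1$. Theorem 3.1 then takes the following form.

**Corollary 3.2** *Let a consistent SEP satisfy the second bound of Definition 2.1 with exponent $q$. Let $C$ and $Q$ be $\alpha$-smooth, and let $G$ have closed range if $\alpha>0$. Then the conclusions of Theorem 3.1 hold with $\theta=1/((1+\alpha)q)$.*

We turn to the lower bound. A *deterministic method* chooses each call, and the output $w_k$ after $k$ calls, as a function of the earlier answers. It may query arbitrary points, and it may know $p$, $q$, $\alpha$, $A$ and $B$.

**Theorem 3.3** *Let $p,q\in(0,1]$ and $\alpha\in[0,1]$, and suppose that $\theta>1$ in (1.3). For every deterministic method there is a $(p,q)$-regular MSSEP with $\alpha$-smooth sets, $H_1=\ell^2\times\mathbb R^2$, $t\le4$, $r=1$ and $\operatorname{rank}G\le2$, on which*

$$d_\Gamma(w_k)\ge\sqrt{\frac{\theta-1}2}\,(2k+1)^{-1/(\theta-1)}\qquad\text{for all }k\ge0.$$

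*The distance $d_\Gamma(0)$ and the constants of Definitions 2.1 and 2.2 on balls about the origin do not depend on the method.*

*Proof.* Put $\beta=1/(\theta-1)$. Let $p'\in(0,1]$ and $q'\in(0,1)$ satisfy $p'q'=1/\theta$; they are specified in Step 2. Then $p'(\beta+1)=\beta/q'$. Let $(e_i)_{i\ge1}$ be an orthonormal sequence in $\ell^2$, to be chosen in Step 3. Constants implied by $\lesssim$ may depend on a ball about the origin containing the variables, but not on $(e_i)$.

*Step 1: two sets in $\ell^2\times\mathbb R$.* Put $a_i=i^{-\beta-1/2}$, $a=\sum_ia_ie_i$, and

$$\mathcal M=\Big\{x=\sum_ia_i\xi_ie_i:\ 1=\xi_1\ge\xi_2\ge\dots\ge0\Big\}.$$

For $j=1,2$ define

$$f_j(x)=\sup_{N\ge1}N^{-\beta/q'}\sum_{\substack{i\le N\\ i\equiv j\ (\mathrm{mod}\ 2)}}(\xi_i-\xi_{i+1}),\qquad K_j=\{(x,z):x\in\mathcal M,\ z\ge f_j(x)\}.$$

The sets $K_j$ are closed and convex, and both contain $(a,0)$. Put $K_0=K_1\cap K_2$.

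Let $x,x'\in\mathcal M$ and $\rho=\|x-x'\|$. The two inner sums with index $N$ lie in $[0,1]$. By the Cauchy–Schwarz inequality they differ by at most

$$\sum_{i\le N+1}|\xi_i-\xi_i'|\le\frac{\sqrt{N+1}}{a_{N+1}}\,\rho\le(2N)^{\beta+1}\rho.$$

Since $\min\{1,\tau\}\le\tau^{p'}$, they differ by at most $(2N)^{\beta/q'}\rho^{p'}$. Hence $|f_j(x)-f_j(x')|\le2^{\beta/q'}\rho^{p'}$.

Given $v=(x,z)$, put $d=\max_{j=1,2}d_{K_j}(v)$ and $(x_j,z_j)=P_{K_j}v$. Then

$$f_2(x_1)\le z_2+2^{\beta/q'}(2d)^{p'}\le z_1+2d+2^{\beta/q'}(2d)^{p'}.$$

Raising $z_1$ to $\max\{z_1,f_2(x_1)\}$ produces a point of $K_0$. Thus

$$d_{K_0}(v)\lesssim\big(\max_{j=1,2}d_{K_j}(v)\big)^{p'}. \tag{3.8}$$

Next let $(x,z)\in K_0$. Then $z\ge0$, and adding the odd and even sums gives $1-\xi_i\le\min\{1,2zi^{\beta/q'}\}$. In particular, $x=a$ if $z=0$. For $0<z\le1$, split the sum at $N=\lceil z^{-q'/\beta}\rceil$ and use $q'<1$:

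$$\|x-a\|^2\le4z^2\sum_{i\le N}i^{2\beta(1/q'-1)-1}+\sum_{i>N}i^{-2\beta-1}\lesssim z^{2q'}.$$

For $z>1$ the same bound holds because $\mathcal M$ is bounded. Applying it to $P_{K_0}v$ gives, for arbitrary $v=(x,z)$,

$$\|v-(a,0)\|\lesssim\big(z_++d_{K_0}(v)\big)^{q'}. \tag{3.9}$$

*Step 2: the MSSEP.* Write the points of $H_1$ as $(v,\eta)=(x,z,\eta)$, and put

$$C_j=\{(v,\eta):\eta\ge d_{K_j}(v)^{1+\alpha}\}\quad(j=1,2),\qquad C_3=\{\eta\le0\},\qquad C_4=\{z\le0\}.$$

Take $H_2=Q_1=\mathbb R$, $H_3=\mathbb R^2$ and $B=0$. The $H_2$-coordinate is free, and we suppress it.

For $\alpha>0$, the gradient of $d_{K_j}^{1+\alpha}$ is $(1+\alpha)$ times the composition of the nonexpansive map $I-P_{K_j}$ with the $\alpha$-Hölder map $u\mapsto\|u\|^{\alpha-1}u$. By Lemma 2.3, all the sets are $\alpha$-smooth. Since $d_{K_j}^{1+\alpha}$ is nonnegative and Lipschitz on bounded sets,

$$(-\eta)_+\le\big(d_{K_j}(v)^{1+\alpha}-\eta\big)_+\lesssim d_{C_j}(v,\eta)\qquad(j=1,2). \tag{3.10}$$

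We use $C_1,\dots,C_t$, and now write $d=\max_{j\le t}d_{C_j}(v,\eta)$. There are three cases. In each of them $p'q'=1/\theta$ and $\Gamma=\{(a,0,0)\}$.

*Case 1: $(1+\alpha)p\le1$ and $q<1$.* Take $(p',q')=((1+\alpha)p,q)$, $t=3$ and $A(x,z,\eta)=(z,0)$. Then $S=K_0\times\{0\}$. By (3.10), $|\eta|\lesssim d$ and $d_{K_j}(v)\lesssim d^{1/(1+\alpha)}$. So (3.8) gives $d_S\lesssim d^p$, and (3.9) gives $d_\Gamma\lesssim\max\{d_S,|z|\}^q$.

*Case 2: $(1+\alpha)p\le1$ and $q=1$.* Take $(p',q')=(1,(1+\alpha)p)$, $t=4$ and $A=0$. Here $q'<1$ because $\theta>1$, and $S=\Gamma$. Again $|\eta|\lesssim d$ and $d_{K_j}(v)\lesssim d^{1/(1+\alpha)}$, and now also $z_+\le d$. So (3.8) and (3.9) give $d_S\lesssim d^p$.

*Case 3: $(1+\alpha)p>1$.* Take $(p',q')=(1,(1+\alpha)q)$, $t=2$ and $A(x,z,\eta)=(z,\eta)$. Again $q'<1$. Raising $\eta$ and using (3.10) gives $d_S\lesssim d\lesssim d^p$. Also $d_{K_j}(v)\lesssim(|\eta|+d_S)^{1/(1+\alpha)}$. So (3.8) and (3.9) give $d_\Gamma\lesssim\max\{d_S,\|(z,\eta)\|\}^q$.

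In all three cases the problem is $(p,q)$-regular.

*Step 3: the choice of $(e_i)$.* Only the projections onto $C_1$ and $C_2$ depend on $(e_i)$. We first note that $P_{C_j}(v,\eta)$ is determined by $(v,\eta)$ and $P_{K_j}v$. Indeed, for any $v'$, the segment $[v,P_{K_j}v]$ contains a point that is no farther than $v'$ from $K_j$ and no farther than $v'$ from $v$. So the $v$-component of $P_{C_j}(v,\eta)$ lies on this segment, along which $d_{K_j}$ equals the distance to $P_{K_j}v$.

Before answering the $k$th call, choose orthonormal vectors $e_{2k-1},e_{2k}$ that are orthogonal to

- all earlier $e_i$;
- the $\ell^2$-components of the first $k$ query points, where present;
- the $\ell^2$-components of $w_0,\dots,w_{k-1}$.

Suppose the $k$th call projects $(x,z,\eta)$ onto $C_j$, with $j\in\{1,2\}$. By construction, $x\perp e_i$ for all $i\ge2k-1$, including the vectors chosen later. Choose $N\in\{2k-1,2k\}$ with $N\not\equiv j\pmod 2$.

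Take any $x'\in\mathcal M$ and set its coordinates $\xi_i$, $i>N$, to zero. The result stays in $\mathcal M$ and is no farther from $x$. The value of $f_j$ does not increase, because the only difference $\xi_i-\xi_{i+1}$ that can grow has index $N$, and that index does not occur in $f_j$. Thus $P_{K_j}(x,z)$ is the projection onto $K_j\cap(\operatorname{span}\{e_1,\dots,e_N\}\times\mathbb R)$. The call can therefore be answered from $e_1,\dots,e_{2k}$, consistently with all later choices.

This defines one instance on which all the answers are correct. The $\ell^2$-component of $w_k$ is orthogonal to every $e_i$ with $i>2k$. Hence

$$d_\Gamma(w_k)^2\ge\sum_{i>2k}i^{-2\beta-1}\ge\frac{(2k+1)^{-2\beta}}{2\beta},$$

which is the asserted bound. □

## 4 An example

We close with an exact calculation showing that the iteration (1.2) does not attain the rates of Theorem 3.1. Let $H_1=\mathbb R^2$ and $H_2=H_3=Q=\mathbb R$. Let $C$ be the closed unit disc with centre $(0,1)$, and put $A(x_1,x_2)=x_2$ and $B=0$. We again suppress the free coordinate in $H_2$, so that $\Gamma=\{0\}$.

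On $C$ we have $\|x\|^2\le2x_2$. Hence

$$d_\Gamma(x)\le d_C(x)+\sqrt{2(|x_2|+d_C(x))},$$

and the problem is $(1,\frac12)$-regular. The sets are $1$-smooth and $G$ has rank one. By Corollary 3.2, Algorithm 2.7 converges linearly.

Now start (1.2) at $(1,0)$, reading a term with zero numerator as zero. With $d=d_C(x)$, one step is

$$x_1^+=x_1\Big(1-\frac{\rho_{1,k}\,d}{1+d}\Big),\qquad x_2^+=(1-\rho_{2,k})x_2+\frac{\rho_{1,k}\,d}{1+d}(1-x_2).$$

The iterates stay in $(0,1]\times[0,1]$, where $d\le x_1^2/2$. Therefore

$$(x_1^+)^{-2}\le x_1^{-2}\big(1-x_1^2/2\big)^{-2}\le x_1^{-2}+3.$$

After $k$ steps, the distance to $\Gamma$ is at least $(1+3k)^{-1/2}$, for every admissible choice of the relaxation parameters. So the order $k^{-1/2}$ given by [3] is exact for (1.2) on this problem, while Algorithm 2.7 converges linearly using the same oracles.
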